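# Limits of constraint partitioning via weak submodularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frick, Sessa, Wood and Kamgarpour lower the cost of a scenario program by partitioning its constraint rows. They prove that their objective is weakly submodular, and leave open whether the guarantees for submodular multiway partition extend to that class. We show that they do not, for any fixed submodularity ratio $\mu<1$. Consider monotone $\mu$-weakly submodular functions on $r$ elements, $P\ge2$ parts, and $Q$ function evaluations with $r^5\le Q\le e^{r/(20P)}$. The best approximation ratio of a randomized algorithm is, up to absolute constants,
$$1+\frac r\mu\min\Big\{1-\mu,\ \frac1{\ln Q}\Big\}.$$
For fixed $P$ and polynomial $Q$, a constant ratio therefore requires $1-\mu=O(1/r)$. For fixed $\mu<1$, fixed $P\ge3$, and superpolynomial but subexponential $Q$, we determine the leading constant to within 0.5%. These bounds concern general weakly submodular functions. For the support-rank objective itself, we rule out a polynomial-time approximation scheme unless $\mathsf P=\mathsf{NP}$, already for linear constraints and the row-count cost metric.

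*Key words:* chance constrained optimization; weak submodularity; multiway partition; hardness of approximation.

## 1 Introduction

The scenario approach [4] replaces a chance constraint by sampled copies of it. The number of copies needed depends on the support rank of the constraint [17]. It can therefore pay to divide the constraint rows into groups and to sample each group separately [14]. Frick, Sessa, Wood and Kamgarpour [9] proposed optimizing over this division. They reduced the task to minimizing $\sum_i\gamma(\mathcal P_i)$ over partitions of the rows, for a monotone weakly submodular function $\gamma$. Their greedy algorithm has a guarantee when $\gamma$ is submodular. In their conclusions they raise the problem of extending multiway partition guarantees to $\mu$-weakly submodular functions.

The monotone submodular case $\mu=1$ is well understood. Greedy splitting achieves the ratio $2-2/P$ for $P$ parts [19]. Chandrasekaran and Wang [5] obtained $4/3$, which matches Santiago's oracle lower bound for $P$ given as part of the input [15]. The version with terminals is studied in [3]. For cardinality-constrained maximization, the optimal guarantee $1-e^{-\mu}$ deteriorates only gradually as $\mu$ decreases [7,13]. For unconstrained minimization, El Halabi and Jegelka [8] obtained optimal guarantees under approximate diminishing returns, which is a stronger assumption than weak submodularity. We know of no earlier bounds for multiway partition in terms of $\mu$.

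We make three contributions.

1) We determine the approximability of monotone weakly submodular multiway partition in the value oracle model, for the query budgets stated in the abstract (Theorem 1). For fixed $P$ and any fixed $\mu<1$, the best ratio with polynomially many evaluations is $\Theta(r/\ln r)$. This answers the question of [9] negatively. For explicitly given functions, the ratio $r^{1-\delta}$ is NP-hard to achieve (Theorem 3).

2) We show that splitting can reduce a monotone $\mu$-weakly submodular cost by a factor of at most $1+14r(1-\mu)/\mu$, and that this order is attained (Theorem 2 and Example 1).

3) We prove that the partitioning problem of [9] itself is NP-hard to approximate within some constant factor larger than one, already for linear constraints (Theorem 4).

The hard functions in 1) are not claimed to arise from support ranks. Their role is to show that a constant guarantee for the objective of [9] must use more than its weak submodularity.

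The oracle lower bound follows the hidden random set method of [11,18], which was applied to partitioning in [15]. Santiago and Shepherd [16] used it to prove an $r/\ln r$ barrier for a different problem, whose multivariate objective couples all parts. Our construction uses a single set function, with $\mu$ arbitrarily close to one. The upper bounds borrow two ideas: exhaustive sampling for dense problems [1], and conditioning on a small set after which marginal values are small [12].

**Notation.** Let $\mathcal J=\{1,\dots,r\}$ and $\gamma(\mathcal B\mid\mathcal A)=\gamma(\mathcal A\cup\mathcal B)-\gamma(\mathcal A)$. We write $j$ for the singleton $\{j\}$, $z^+$ for $\max\{z,0\}$, and $\mathbf e_i$ for the $i$-th unit vector. The parts of a partition are nonempty.

**Definition 1 (Weak submodularity [7]).** Let $\mu\in(0,1]$. A function $\gamma:2^{\mathcal J}\to\mathbb R_+$ is *$\mu$-weakly submodular* if it is monotone and, for all disjoint $\mathcal A,\mathcal B\subseteq\mathcal J$,
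$$\gamma(\mathcal B\mid\mathcal A)\le\frac1\mu\sum_{j\in\mathcal B}\gamma(j\mid\mathcal A).\tag{1}$$

Inequality (1) then also holds for overlapping sets, since $\gamma(j\mid\mathcal A)=0$ for $j\in\mathcal A$. Throughout, $\eta:=(1-\mu)/\mu$.

## 2 Partitioning with a weakly submodular cost

### 2.1 The partitioning problem

Consider a chance constrained program with $r$ constraint rows, $b$ binary variables, violation level $\epsilon\in(0,1)$ and confidence parameter $\beta\in(0,1/e)$. Let $\rho(\mathcal A)$ be the support rank of the rows in $\mathcal A$, and let $\nu(\mathcal A)$ be their evaluation cost. For rows of the form $a_j(w)^\top x\le1$, we have $\rho(\mathcal A)=\dim\operatorname{span}\{a_j(w):j\in\mathcal A,\ w\in\mathcal W\}$, where $\mathcal W$ is the uncertainty set [17].

After the violation levels of the groups are optimized, the cost assigned in [9, Section 3.2] to a partition $\mathbf P=\{\mathcal P_1,\dots,\mathcal P_P\}$ is
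$$N(\mathbf P)=\frac{e}{(e-1)\epsilon}\Big(\sum_{i=1}^P\gamma_P(\mathcal P_i)\Big)^2,\qquad \gamma_P(\mathcal A)=\sqrt{\Big(\ln\frac{2^bP}{\beta}+\rho(\mathcal A)-1\Big)\nu(\mathcal A)}.\tag{2}$$

**Problem 1 (Constraint partitioning).** Minimize $N(\mathbf P)$ over all partitions of $\mathcal J$.

The method of [9] handles each size $P$ separately, as an instance of the following problem.

**Problem 2 (Weakly submodular multiway partition).** Given a $\mu$-weakly submodular $\gamma$ and $2\le P\le r$, minimize $\sum_{i=1}^P\gamma(\mathcal P_i)$ over partitions of $\mathcal J$ into $P$ parts. The optimal value is denoted by $\mathrm{OPT}$.

For $\mu=1$, subadditivity gives $\mathrm{OPT}\ge\gamma(\mathcal J)$. This bound can fail badly for any $\mu<1$.

**Example 1.** Let $r$ be even, $\mu<1$ and $c=1/(2\eta)$. Divide $\mathcal J$ into halves $\mathcal C_1,\mathcal C_2$, and put $\gamma(\mathcal A)=H(|\mathcal A\cap\mathcal C_1|,|\mathcal A\cap\mathcal C_2|)$, where
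$$H(x,y)=\frac{(c+x)(c+y)}{2c+x+y}-\frac c2 .$$
The function $H$ is increasing and concave. A unit step in either coordinate raises $H$ by the corresponding partial derivative multiplied by $(2c+x+y)/(2c+x+y+1)\ge\mu$. Hence (1) follows from the tangent plane inequality. Direct evaluation gives
$$\frac{\gamma(\mathcal J)}{\gamma(\mathcal C_1)+\gamma(\mathcal C_2)}=1+\frac{\eta r}2 .$$

### 2.2 The optimal approximation ratio

Consider randomized algorithms that know $r,P,\mu$ and evaluate $\gamma$ on at most $Q$ adaptively chosen sets. Other computation is unrestricted. Let $\alpha=\alpha(r,P,\mu,Q)$ be the infimum of all $a\ge1$ for which such an algorithm, on every instance of Problem 2, returns a feasible partition of cost at most $a\cdot\mathrm{OPT}$ with probability at least $2/3$.

**Theorem 1.**

(i) *Let $\mu\in(0,1]$, $2\le P\le r$ and $r^5\le Q\le e^{r/(20P)}$. Then*
$$\frac R{30}\le\alpha\le14R,\qquad R:=1+\frac r\mu\min\Big\{1-\mu,\frac1{\ln Q}\Big\}.$$

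(ii) *Fix $\mu<1$ and $P\ge3$. If $r\to\infty$, $\ln Q/\ln r\to\infty$ and $(\ln Q)/r\to0$, then*
$$\Big(\frac{\ln3}3-o(1)\Big)\frac r{\mu\ln Q}\le\alpha\le\Big(\frac1e+o(1)\Big)\frac r{\mu\ln Q}.$$

The two constants in (ii) are $0.3662\ldots$ and $0.3678\ldots$. By (i), for fixed $P$, a constant ratio is achievable with polynomially many evaluations exactly when $1-\mu=O(1/r)$.

We prove the upper bounds in Section 3 and the lower bound in Section 4, and combine them in Section 4.3.

## 3 Achievable guarantees

### 3.1 The gain from splitting

Example 1 is extremal up to a constant factor.

**Theorem 2.** *If $\gamma$ is $\mu$-weakly submodular, then every partition of $\mathcal J$, of any size, satisfies*
$$\gamma(\mathcal J)\le(1+14\eta r)\sum_i\gamma(\mathcal P_i).$$

**PROOF.** The inequality for $\gamma-\gamma(\emptyset)$ implies the one for $\gamma$, so assume $\gamma(\emptyset)=0$. Put $U=\sum_i\gamma(\mathcal P_i)$.

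For distinct $j,l\notin\mathcal A$, inequality (1) with $\mathcal B=\{j,l\}$ gives
$$\gamma(j\mid\mathcal A\cup l)\le(1+\eta)\gamma(j\mid\mathcal A)+\eta\,\gamma(l\mid\mathcal A).$$
Let $\mathcal A\subseteq\mathcal S$ and $j\notin\mathcal S$. Apply this inequality while adding the elements of $\mathcal S\setminus\mathcal A$ one at a time. Their marginal values sum to at most $\gamma(\mathcal S)$, so
$$\gamma(j\mid\mathcal S)\le e^{\eta|\mathcal S|}\big(\gamma(j\mid\mathcal A)+\eta\,\gamma(\mathcal S)\big).\tag{3}$$

We first bound $\gamma$ on small sets. Suppose $x:=\eta|\mathcal S|\le1/4$, and build $\mathcal S$ one element at a time. When $j\in\mathcal P_i$ is added to the current set $\mathcal S'$, apply (3) to $\mathcal S'$ with $\mathcal A=\mathcal S'\cap\mathcal P_i$. The terms $\gamma(j\mid\mathcal A)$ sum to $\sum_i\gamma(\mathcal S\cap\mathcal P_i)\le U$. Therefore $\gamma(\mathcal S)\le e^x(U+x\gamma(\mathcal S))$. Since $e^{-x}\ge1-x$,
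$$\gamma(\mathcal S)\le\frac U{1-2x}\le(1+4x)U.\tag{4}$$

If $\eta r\le1/4$, the theorem follows from (4) with $\mathcal S=\mathcal J$. If $\eta>1/4$, then (1) and monotonicity give $\gamma(\mathcal J)\le(1+\eta)rU\le5\eta rU$.

It remains to treat $1/(4r)<\eta\le1/4$. Start with $\mathcal S=\emptyset$. As long as there are $i$ and $j\in\mathcal P_i$ with $\gamma(j\mid\mathcal S\cap\mathcal P_i)>4\eta U$, add $j$ to $\mathcal S$. Each addition raises $\sum_i\gamma(\mathcal S\cap\mathcal P_i)$ by more than $4\eta U$, and this sum never exceeds $U$. The final set thus has $\eta|\mathcal S|\le1/4$, and $\gamma(\mathcal S)\le2U$ by (4).

By (3) and the stopping rule, $\gamma(j\mid\mathcal S)\le6e^{1/4}\eta U$ for every $j\notin\mathcal S$. Finally, (1) yields
$$\gamma(\mathcal J)\le2U+\tfrac54\,r\cdot6e^{1/4}\eta U\le(2+10\eta r)U\le(1+14\eta r)U.\qquad\square$$

Let $\mathcal Z$ consist of $P$ elements with the smallest values $\gamma(j)$. Selecting one element from each part of an optimal partition shows that
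$$\sum_{j\in\mathcal Z}\gamma(j)\le\mathrm{OPT}.\tag{5}$$

**Corollary 1.** (i) *If $Q\ge r$, then $\alpha\le2+14\eta r$.*

(ii) *If the function $\gamma_P$ in (2) is $\mu$-weakly submodular, then $N(\{\mathcal J\})\le(1+14\eta r)^2N(\mathbf P)$ for every partition $\mathbf P$ of size $P$.*

**PROOF.** For (i), use the partition of [15]: make $P-1$ elements of $\mathcal Z$ singletons and keep all other elements together. By (5), its cost is at most $\mathrm{OPT}+\gamma(\mathcal J)$, and Theorem 2 bounds the second term. For (ii), combine $\gamma_1(\mathcal J)\le\gamma_P(\mathcal J)$ with Theorem 2. $\square$

Note that when all $\gamma_P$ are submodular, which is the case covered by the guarantee in [9], the trivial partition is already optimal for Problem 1. Savings are possible only outside that case.

### 3.2 Partitioning by sampling

When $1-\mu$ is large compared with $1/\ln Q$, additional evaluations help. Algorithm 1 looks for a small random subset of each optimal part. It then assigns every element to the subset relative to which its marginal cost is smallest.

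> **Algorithm 1** (Sampled partitioning)
>
> 1. Set $L=\ln(Q/r^4)$. Evaluate all singletons and determine $\mathcal Z$.
> 2. Perform $\lceil Q/(2r)\rceil$ independent trials. In each, draw $t$ uniformly from $\{0,\dots,\lfloor eL\rfloor\}$, and let $\mathcal A$ be the set formed by $t$ independent uniform draws from $\mathcal J$. Evaluate $\gamma(\mathcal A)$ and all $\gamma(\mathcal A\cup j)$.
> 3. Among the sampled sets, with repetition allowed, choose $\mathcal A_1,\dots,\mathcal A_P$ to minimize
> $$\Phi=\sum_i\gamma(\mathcal A_i)+\frac1\mu\sum_{j\in\mathcal J}\min_i\gamma(j\mid\mathcal A_i).$$
> 4. Put each $j$ into one set $\mathcal B_i$ for which $\gamma(j\mid\mathcal A_i)$ is smallest.
> 5. While some $\mathcal B_i$ is empty, move into it an element of $\mathcal Z$ from a set containing at least two elements of $\mathcal Z$. Return $\{\mathcal B_1,\dots,\mathcal B_P\}$.

In this subsection we assume $r\ge2$ and $r^5\le Q\le2^r$. This implies $r\ge23$, $L\ge1$ and $eL+1\le2r$. Put $\theta=r/(eL)$.

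**Lemma 1.** *Let $\mathcal C\subseteq\mathcal J$ be nonempty. With probability at least $e^{-L}/(2r^2)$, a single trial produces a set $\mathcal A\subseteq\mathcal C$ with $\sum_{j\in\mathcal C}\gamma(j\mid\mathcal A)\le(1+\theta)\gamma(\mathcal C)$.*

**PROOF.** Let $p=|\mathcal C|/r$ and $m=\lceil epL\rceil$. Let $\mathcal S_t$ be the set of the first $t$ terms of an independent uniform sequence in $\mathcal C$, and put $X_t=\sum_{j\in\mathcal C}\gamma(j\mid\mathcal S_t)\ge0$. Then
$$\mathbb EX_t=|\mathcal C|\big(\mathbb E\gamma(\mathcal S_{t+1})-\mathbb E\gamma(\mathcal S_t)\big).$$
The sum over $t=0,\dots,m-1$ is at most $|\mathcal C|\gamma(\mathcal C)$. Hence some integer $t<epL$ has $\mathbb EX_t\le\theta\gamma(\mathcal C)$. By Markov's inequality, $X_t\le(1+\theta)\gamma(\mathcal C)$ with probability at least $1/(1+\theta)\ge1/r$. This also holds if $\gamma(\mathcal C)=0$, because then $X_t=0$.

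A trial selects this $t$ with probability at least $1/(2r)$. Its draws then all lie in $\mathcal C$ with probability
$$p^t\ge\exp\big(-eL\,p\ln(1/p)\big)\ge e^{-L},$$
since $p\ln(1/p)\le1/e$. Conditioned on these two events, $\mathcal A$ is distributed as $\mathcal S_t$. Multiplying the three probabilities proves the claim. $\square$

**Proposition 1.** *If $r^5\le Q\le2^r$, then*
$$\alpha\le2+\frac1\mu\Big(1+\frac r{e\ln(Q/r^4)}\Big).$$

**PROOF.** Algorithm 1 makes at most $r+(r+1)\lceil Q/(2r)\rceil\le Q$ evaluations. Fix an optimal partition. For any one of its parts, the probability that no trial produces a set as in Lemma 1 is at most $\exp(-Qe^{-L}/(4r^3))=e^{-r/4}$. All parts therefore obtain such a set with probability at least $1-re^{-r/4}>2/3$. In that event, these sets show that the minimum in Step 3 satisfies
$$\Phi\le\big(1+(1+\theta)/\mu\big)\mathrm{OPT}.$$

After Step 4, monotonicity and (1) give
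$$\gamma(\mathcal B_i)\le\gamma(\mathcal A_i\cup\mathcal B_i)\le\gamma(\mathcal A_i)+\frac1\mu\sum_{j\in\mathcal B_i}\gamma(j\mid\mathcal A_i),$$
so the total cost is at most $\Phi$.

Each move in Step 5 is possible by the pigeonhole principle, and it reduces the number of empty sets. Moving $j$ adds at most $\gamma(j)$ to the cost, and no element moves twice. By (5), this step adds at most $\mathrm{OPT}$. $\square$

For fixed $P$ and polynomial $Q$, Algorithm 1 also runs in polynomial time.

## 4 A matching lower bound

The cheap partition of Example 1 is easy to discover by evaluating pairs. We now construct a function with a cheap partition that typical evaluations do not reveal.

### 4.1 The hard functions

**Lemma 2.** (i) *Let $\mathcal C_1,\dots,\mathcal C_k\subseteq\mathcal J$ be disjoint. Let $H:\mathbb R_+^k\to\mathbb R_+$ be concave and continuously differentiable, with*
$$\partial_iH(x+t\mathbf e_i)\ge\mu_1\,\partial_iH(x)\ge0\qquad\text{for all }x,\ i\text{ and }t\in[0,1].$$
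*Then $h(\mathcal A)=H(|\mathcal A\cap\mathcal C_1|,\dots,|\mathcal A\cap\mathcal C_k|)$ is $\mu_1$-weakly submodular.*

(ii) *Let $h$ be $\mu_1$-weakly submodular, and let $g:\mathbb R_+\to\mathbb R_+$ satisfy $\mu_2(y-x)\le g(y)-g(x)\le y-x$ for $x\le y$, where $\mu_2\in(0,1]$. Then $g\circ h$ is $\mu_1\mu_2$-weakly submodular.*

**PROOF.** See Appendix A. $\square$

Given $k\ge2$, $M\ge1$, $s>0$ and $\mu_1\in(0,1)$, put $c=M^2/(1-\mu_1)$ and define
$$\psi(z)=z^+-c\big(1-e^{-z^+/c}\big),\qquad z_i(x)=x_i-M\sum_{l\ne i}x_l-s,$$
$$H(x)=\sum_{i=1}^kx_i-\sum_{i=1}^k\psi(z_i(x)).\tag{6}$$
This function is linear unless one coordinate strongly dominates the others. In that region it saturates, and $c$ makes the saturation slow enough for Lemma 2 to apply.

**Lemma 3.** *The function (6) satisfies the hypotheses of Lemma 2(i). It equals $\sum_ix_i$ whenever all $z_i(x)\le0$. Moreover, $H(t\mathbf e_i)\le s+c$ for all $i$ and $t\ge0$.*

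**PROOF.** See Appendix A. $\square$

### 4.2 Hiding the partition

**Proposition 2.** *Let $k\in\{2,3\}$ and $k\le P<r\le Q$. Write $\mu=\mu_1\mu_2$ with $\mu_1\in(0,1)$ and $\mu_2\in(0,1]$. Suppose $\lambda>0$ and $M\ge1$ satisfy*
$$e^\lambda+(k-1)e^{-\lambda M}\le k.\tag{7}$$
*Then*
$$\alpha\ge\frac{r-P-(1-\mu_2)PT}{k\mu_2T},\qquad T:=\frac{\ln(12Q)}\lambda+\frac{M^2}{1-\mu_1}.$$

**PROOF.** Set aside a set $\mathcal D$ of $P$ elements. Assign every other element independently and uniformly to one of the classes $\mathcal C_1,\dots,\mathcal C_k$. Define $h$ from these classes and (6), with $s=\ln(12Q)/\lambda$, so that $T=s+c$. Put
$$g(x)=\max\{\mu_2x,\ x-(1-\mu_2)T\},\qquad\gamma=g\circ h,\qquad\bar\gamma(\mathcal A)=g(|\mathcal A\setminus\mathcal D|).$$
By Lemmas 2 and 3, both $\gamma$ and $\bar\gamma$ are $\mu$-weakly submodular. The function $\bar\gamma$ does not depend on the classes.

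To bound the optimum for $\gamma$, give each of the $P$ parts one element of $\mathcal D$, and add $\mathcal C_i$ to part $i$ for $i\le k$. Lemma 3 gives $\mathrm{OPT}\le kg(T)=k\mu_2T$. In contrast, every partition into $P$ parts has $\bar\gamma$-cost at least $r-P-(1-\mu_2)PT$.

Now fix a set $\mathcal A$, and let $x$ be its random vector of class counts. The variable $z_i(x)+s$ is a sum of independent terms, each equal to $1$ with probability $1/k$ and to $-M$ otherwise. By (7), $\mathbb Ee^{\lambda(z_i(x)+s)}\le1$. Hence $\Pr[z_i(x)>0]\le e^{-\lambda s}=1/(12Q)$, and Lemma 3 gives
$$\Pr[\gamma(\mathcal A)\ne\bar\gamma(\mathcal A)]\le\frac k{12Q}\le\frac1{4Q}.$$

Fix the random choices of an algorithm and run it on $\bar\gamma$. Its queries and output parts form at most $2Q$ sets, none of which depends on the classes. With probability at least $1/2$, the two functions agree on all these sets. In that event the run on $\gamma$ is identical, and its output is infeasible or costs at least $r-P-(1-\mu_2)PT$.

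By averaging, there is one choice of classes for which this happens with probability at least $1/2$ over the algorithm's randomness. On that instance, no ratio below the stated bound is achieved with probability $2/3$. $\square$

Note that the elements of $\mathcal D$ can serve as prescribed terminals, so the bound also covers the terminal version of the problem. For $\mu_2=1$, every partition of any size has $\bar\gamma$-cost $r-P$. The lower bound $\Omega(r/\ln r)$, for fixed $\mu<1$ and polynomial $Q$, therefore persists when the algorithm may choose the number of parts, as it does in [9].

### 4.3 Proof of Theorem 1

**(i)** The assumptions give $5\ln r\le\ln Q\le r/40$. Consequently $r>1000$, $\ln Q>34$, $P\le r/100$ and $Q\le2^r$.

Since $\ln(Q/r^4)\ge(\ln Q)/5$, Proposition 1 gives $\alpha\le2+2r/(\mu\ln Q)$. Together with Corollary 1(i), this yields $\alpha\le2+14(R-1)\le14R$.

The lower bound is trivial for $\mu=1$. For $\mu<1$, apply Proposition 2 with $k=2$, $\lambda=\ln(3/2)$ and $M=2$. Condition (7) holds because $3/2+4/9\le2$. Also, $\ln(12Q)/\lambda\le3\ln Q$. Write $w=\min\{1-\mu,1/\ln Q\}$.

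- If $\mu\ge1/2$, take $\mu_1=\mu$ and $\mu_2=1$. Then $T\le7/w$ and $R-1\le2rw$, so
$$\alpha\ge\frac{0.99\,rw}{14}\ge\frac{R-1}{29}.$$
- If $\mu<1/2$, take $\mu_1=1/2$ and $\mu_2=2\mu$. Then $T\le4\ln Q$ and $PT\le r/5$, so
$$\alpha\ge\frac{0.79\,r}{16\mu\ln Q}\ge\frac{R-1}{29}.$$

In both cases $\alpha\ge\max\{1,(R-1)/29\}\ge R/30$.

**(ii)** The upper bound follows from Proposition 1, because $\ln(Q/r^4)\sim\ln Q$ and $r/\ln Q\to\infty$.

For the lower bound, take $k=3$ and fix $\lambda\in(0,\ln3)$ and $\mu_1\in[\mu,1)$. A sufficiently large constant $M$ satisfies (7). Then $T\sim(\ln Q)/\lambda$ and $PT=o(r)$. Proposition 2 with $\mu_2=\mu/\mu_1$ gives
$$\liminf\frac{\alpha\,\mu\ln Q}r\ge\frac{\lambda\mu_1}3 .$$
Letting $\lambda\uparrow\ln3$ and $\mu_1\uparrow1$ completes the proof. $\square$

## 5 Explicit instances

We now drop the oracle model. We first treat Problem 2 for functions given by a formula, and then Problem 1 for linear chance constraints.

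### 5.1 Weakly submodular functions given by a formula

**Theorem 3.** *Fix $\mu\in(0,1)$, $P\ge2$ and $\delta\in(0,1)$. Approximating Problem 2 within a factor $r^{1-\delta}$ is NP-hard, even when $\gamma$ is an explicit rational function of the class counts of its argument.*

**PROOF.** Let $(V,E)$ be a hypergraph whose edges have two or three vertices, with $|V|\ge P$ and $E\ne\emptyset$. Deciding whether it has a $P$-coloring without a monochromatic edge is NP-complete. This is set splitting for $P=2$ and includes graph coloring for $P\ge3$ [10]. If such a coloring exists, one exists that uses every color.

Replace each vertex $v$ by a class of $P\ell$ elements, so that $r=P\ell|V|$. Choose an integer $c\ge1$ with $(c/(c+1))^2\ge\mu$, and define $\gamma$ from the class counts by
$$H(x)=\sum_{f\in E}G_f(x),\qquad G_f(x)=\Big(\sum_{v\in f}\frac1{c+x_v}\Big)^{-1}.$$
Each $G_f$ is a scaled harmonic mean, hence concave and nondecreasing. For $v\in f$ we have $\partial_vG_f=G_f^2/(c+x_v)^2$. Raising $x_v$ by at most one multiplies this derivative by at least $(c/(c+1))^2$. By Lemma 2(i), $\gamma$ is $\mu$-weakly submodular.

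A proper coloring gives a partition in which every part misses a whole class from every edge. Each term $G_f$ is then at most $c$, so $\mathrm{OPT}\le Pc|E|$.

Suppose instead that no proper coloring exists. Given any partition, color $v$ by a part containing at least $\ell$ of its elements. Some edge is monochromatic, and it contributes at least $\ell/3$ to the cost.

The ratio between the two cases is at least $r/(3P^2c|V||E|)$. It exceeds $r^{1-\delta}$ once $\ell>(3P^2c|V||E|)^{1/\delta}$, so the reduction has polynomial size. $\square$

### 5.2 Linear chance constraints

In [9], Problem 1 is described as NP-hard with reference to submodular multiway partition. That reference does not settle the matter, because Problem 1 leaves the number of parts free and is trivial for submodular objectives. We give a direct reduction.

Let $G$ be a loopless multigraph with $m\ge1$ edges, no isolated vertices, and terminals $v_1,v_2,v_3$. Let $\kappa$ be the smallest number of edges joining different parts, over all partitions of the vertices into three parts that separate the terminals. We use the following known fact:

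> There is a constant $\delta_0\in(0,1)$ for which estimating $\kappa$ within additive error $\delta_0m$ is NP-hard.

Indeed, the reduction of Dahlhaus et al. [6] turns a MAX CUT instance with $m'$ edges into such a multigraph with $O(m')$ edges, where $\kappa$ equals $28m'$ minus the maximum cut. The maximum cut is at least $m'/2$, and it is NP-hard to approximate within some constant factor [2].

**Theorem 4.** *There is an absolute constant $\delta>0$ such that, for every fixed $\epsilon\in(0,1)$ and $\beta\in(0,1/e)$, approximating Problem 1 within $1+\delta$ is NP-hard. This holds for $b=0$, the metric $\nu(\mathcal A)=|\mathcal A|$, and rows of the form $\sum_{l\in S_j}w_{jl}x_l\le1$, where the $w_{jl}$ are independent and uniform on $[0,1]$.*

**PROOF.** For such rows, $\rho(\mathcal A)=|\bigcup_{j\in\mathcal A}S_j|$.

*Construction.* Let $q\ge10$ and $D\ge1$ be integers, to be chosen below. Create $2D$ variables for each edge of $G$, and $8mq^2D$ private variables for each terminal. The support of a vertex consists of the variables of its incident edges, together with its private variables if it has any.

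For each vertex $v$, create $\deg(v)$ rows with this support. For the terminal $v_a$, $a\in\{1,2,3\}$, create $8m(q+a)^2$ further rows with its support. The number $r$ of rows does not depend on $D$. The three terminals have slightly different ratios of rows to variables, which will make it costly to merge them.

Define
$$F(\mathbf P)=\sum_i\sqrt{\rho(\mathcal P_i)|\mathcal P_i|/D}.$$
Since $\rho(\mathcal P_i)\ge D$ and $0\le\ln(P/\beta)-1\le\ln(r/\beta)$,
$$F(\mathbf P)^2\le\frac{(e-1)\epsilon}{eD}N(\mathbf P)\le\Big(1+\frac{\ln(r/\beta)}D\Big)F(\mathbf P)^2.\tag{8}$$
Put $K_a=8mq(q+a)$ and $K=K_1+K_2+K_3+2m$. We claim that
$$\big|\min_{\mathbf P}F(\mathbf P)-K-\kappa\big|\le10m/q.\tag{9}$$

*Reduction to vertex partitions.* Suppose the rows of one vertex lie in several parts. With the ranks of those parts held fixed, $F$ is concave in the numbers of these rows assigned to them. So moving all these rows into a suitable one of those parts does not increase this concave function. The move does not increase any rank either. We may therefore restrict attention to partitions of the vertices.

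For a vertex set $X$, let $d=d(X)$ be its degree sum, and let $\partial=\partial(X)\le d$ be the number of edges leaving it. Exactly $(d+\partial)/2$ edges meet $X$. If $X$ contains the terminals indexed by $I$, its contribution to $F$ is
$$\phi(X)=\Big(8mq^2|I|+d+\partial\Big)^{1/2}\Big(8m\sum_{a\in I}(q+a)^2+d\Big)^{1/2}.$$

*Parts with no terminal.* Here $\phi(X)=\sqrt{d(d+\partial)}\ge d+\partial/3$, since $\partial\le d$.

*Parts with one terminal $v_a$.* Put $t=1+a/q$ and $u=\big(t(d+\partial)+d/t\big)/2$. Then
$$\phi(X)^2=\big(K_a+t(d+\partial)\big)\big(K_a+d/t\big),$$
and consequently
$$K_a+u-\frac{u^2}{2K_a}\le\sqrt{K_a^2+2K_au}\le\phi(X)\le K_a+u .$$
We have $|u-d-\partial/2|\le(3/q)(d+\partial/2)\le4.5d/q$. Moreover, $u\le2d\le4m$, so $u^2/(2K_a)\le d/(2q^2)$. Thus
$$|\phi(X)-K_a-d-\partial/2|\le5d/q.\tag{10}$$
Summing (10) over an optimal three-terminal cut gives $\min F\le K+\kappa+10m/q$.

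*Partitions that merge terminals.* For any part, put $y=\sum_{a\in I}(q+a)\le3.6q$. The Cauchy–Schwarz inequality gives
$$\phi(X)\ge d+8mq\sqrt{|I|\sum_{a\in I}(q+a)^2}=d+8mq\sqrt{y^2+\sum_{\{a,a'\}\subseteq I}(a-a')^2}.$$
The right side is always at least $d+\sum_{a\in I}K_a$. If $|I|\ge2$, it exceeds that value by at least $8mq/(2y+1)\ge m$. A partition that merges terminals therefore has $F\ge K+m\ge K+\kappa$.

*Partitions that separate the terminals.* Let $X_1,X_2,X_3$ be the terminal parts, and let $Y$ be the union of the other parts. Let $m_1$ count the edges between distinct terminal parts, and let $m_2=\partial(Y)$. The estimates above give
$$F\ge K+m_1+\big(\tfrac12+\tfrac13\big)m_2-10m/q .$$
Merging $Y$ into the terminal part with which it shares the most edges shows that $\kappa\le m_1+\frac23m_2$. Hence $F\ge K+\kappa-10m/q$, which proves (9).

*Choice of constants.* Take
$$q=\lceil40/\delta_0\rceil,\qquad\delta=\frac{\delta_0}{116q^2},\qquad D=\lceil\ln(r/\beta)/\delta\rceil .$$
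The instance has polynomial size. By (8), a $(1+\delta)$-approximate solution $\mathbf P$ of Problem 1 satisfies $F(\mathbf P)\le(1+\delta)\min F$. By (9), $\min F\le29mq^2$. Therefore
$$|F(\mathbf P)-K-\kappa|\le10m/q+29\delta mq^2\le\delta_0m/2 .$$
Evaluating $F(\mathbf P)-K$ to accuracy $\delta_0m/2$ thus estimates $\kappa$ within $\delta_0m$. $\square$

## 6 Conclusions

The guarantees for submodular multiway partition do not extend to any fixed submodularity ratio below one. For a fixed number of parts and polynomially many evaluations, constant guarantees survive only in the window $1-\mu=O(1/r)$. Beyond that window, the optimal ratio grows in proportion to $r(1-\mu)$ until it reaches order $r/\ln r$.

For the constraint partitioning problem, we have excluded approximation schemes unless $\mathsf P=\mathsf{NP}$. Our results do not exclude a constant-factor algorithm for that problem, but its analysis would have to use more than the submodularity ratio, for example the product structure in (2). We have not closed the gap between $(\ln3)/3$ and $1/e$ in Theorem 1(ii).

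## A Auxiliary proofs

**PROOF of Lemma 2.** (i) Monotonicity follows from $\partial_iH\ge0$. Let $x$ be the vector of class counts of $\mathcal A$. For $j\in\mathcal C_i\setminus\mathcal A$,
$$h(j\mid\mathcal A)=\int_0^1\partial_iH(x+t\mathbf e_i)\,dt\ge\mu_1\partial_iH(x).$$
For $\mathcal B$ disjoint from $\mathcal A$, concavity gives
$$h(\mathcal B\mid\mathcal A)\le\sum_i|\mathcal B\cap\mathcal C_i|\,\partial_iH(x)\le\frac1{\mu_1}\sum_{j\in\mathcal B}h(j\mid\mathcal A).$$

(ii) The function $\gamma=g\circ h$ is monotone, and
$$\sum_{j\in\mathcal B}\gamma(j\mid\mathcal A)\ge\mu_2\sum_{j\in\mathcal B}h(j\mid\mathcal A)\ge\mu_1\mu_2\,h(\mathcal B\mid\mathcal A)\ge\mu_1\mu_2\,\gamma(\mathcal B\mid\mathcal A).\qquad\square$$

**PROOF of Lemma 3.** The derivative $\psi'(z)=1-e^{-z^+/c}$ is nonnegative, nondecreasing and $(1/c)$-Lipschitz. Hence $H$ is concave and continuously differentiable, with
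$$\partial_iH=e^{-z_i^+/c}+M\sum_{l\ne i}\psi'(z_l)>0.\tag{A.1}$$
Since $H(0)=0$, it follows that $H\ge0$ on $\mathbb R_+^k$. Because $M\ge1$, we have $z_i+z_l\le-2s$ on this orthant for $i\ne l$. Thus at most one of the $z_l$ is positive at any point.

Put $\varphi(t)=\partial_iH(x+t\mathbf e_i)$, a continuous and piecewise smooth function. Along this line, $z_i$ increases at rate $1$ and every other $z_l$ decreases at rate $M$. Away from finitely many breakpoints, there are two cases.

- Where $z_i>0$, the sum in (A.1) vanishes, and $\varphi'=-\varphi/c$.
- Where $z_i<0$, the first term of (A.1) equals $1$, and at most one term of the sum is nonzero. Hence $\varphi\ge1$ and $\varphi'\ge-M^2/c$.

In both cases $\varphi'\ge-(M^2/c)\varphi=-(1-\mu_1)\varphi$. For $t\in[0,1]$ this gives
$$\varphi(t)\ge e^{-(1-\mu_1)}\varphi(0)\ge\mu_1\varphi(0),$$
as required by Lemma 2(i).

The second assertion holds because $\psi$ vanishes on $(-\infty,0]$. Finally, $\psi(z)\ge z-c$ for all $z$, so $H(t\mathbf e_i)=t-\psi(t-s)\le s+c$. $\square$
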